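# On hypervolume maximization for knapsack problems with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bökler, Chimani and Wagner (Math Methods Oper Res, 2022) gave an FPTAS for the Rectangular Knapsack Problem, which had been introduced as a step towards representing a Pareto-front by few solutions of large hypervolume. With $d$ objectives, the known schemes compute an approximate Pareto set, which may need $N^{\Omega(d)}$ elements on inputs of length $N$. We show that this can be avoided. Consider a knapsack problem with $d$ non-negative objectives to be maximized, with the origin as reference point. (a) The largest hypervolume of one solution can be approximated within $1-\varepsilon$ in time $(d/\varepsilon)^{O(d)}N^{O(1)}$. Under the Exponential Time Hypothesis, neither the exponent of $d$ nor that of $1/\varepsilon$ can be lowered to $o(d)$. (b) The largest hypervolume of $k$ solutions can be approximated within $1-1/e-\varepsilon$ in time $(d/\varepsilon)^{O(d)}(kN)^{O(1)}$, and within $1-\varepsilon$ in time $2^{(d/\varepsilon)^{O(d)}}(kN)^{O(1)}$. The algorithms extend to dynamic programs built from unions and sums whose solutions have polynomial size. They also extend to matroids, with $2^{(d/\varepsilon)^{O(1)}}$ in place of the factor $(d/\varepsilon)^{O(d)}$.

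**Keywords** Multiobjective optimization · Knapsack problems · Hypervolume · Parameterized approximation

## 1 Introduction

Our starting point is the $d$-dimensional version of the Rectangular Knapsack Problem.

**Definition 1** For $C\in\mathbb N^{d\times n}$, $w\in\mathbb N^n$ and $\kappa\in\mathbb N$, the *Box Knapsack Problem* (BoxKP) is

$$\max\ \operatorname{vol}(Cx):=\prod_{j=1}^d (Cx)_j\qquad\text{s.t. } w^{\mathsf T}x\le\kappa,\quad x\in\{0,1\}^n .$$

The instance is *cardinality-constrained* if $w=\mathbf 1$. ◁

The objective is the volume of the box $[0,Cx]$ dominated by the solution. The cardinality-constrained case with $d=2$ is the Rectangular Knapsack Problem (RKP) of Schulze et al. (2020). Their motivation was to summarize a Pareto-front, possibly of exponential size, by a few solutions that together dominate as much as possible.

**Definition 2** In the *Hypervolume Representation Problem* (HRP) we are given $C,w,\kappa$ as above and an integer $k\ge1$. We seek a set $S$ of at most $k$ feasible solutions that maximizes the *hypervolume*, i.e., the volume of $\bigcup_{x\in S}[0,Cx]$. The optimum is denoted by $\mathrm{OPT}_k$. ◁

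Bökler et al. (2022) proved that RKP is **NP**-hard, gave a fully polynomial-time approximation scheme (FPTAS), and remarked that their algorithms extend to every fixed $d$. Their approach, like the framework of Mittal and Schulz (2013), first computes an approximate Pareto set (Papadimitriou and Yannakakis 2000; Erlebach et al. 2002). The degree of the resulting polynomial grows linearly with $d$. A close variant of BoxKP is known in social choice as Fair Knapsack, and solving it exactly is **W[1]**-hard in $d$ (Fluschnik et al. 2019).

For $k>1$, Paquete et al. (2022) build bi-objective representations from a sequence of hypervolume scalarizations. If all candidate points are listed explicitly, the selection problem is **NP**-hard for $d=3$ and has an efficient approximation scheme for every fixed $d$ (Bringmann et al. 2017); see Bhore et al. (2026) for other geometric objects. In HRP no such list is given. An approximate Pareto set can serve as the list, but for binary encoded profits it may need $N^{\Omega(d)}$ elements, where $N$ is the input length (Observation 3). This raises the question whether a good representation can be found without first approximating the whole front.

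**Our contribution.** We show that it can. To our knowledge, we give the first approximation schemes for BoxKP and HRP in which the exponent of $N$ does not depend on $d$. All algorithms are deterministic.

- BoxKP can be approximated within $1-\varepsilon$ in time $(d/\varepsilon)^{O(d)}N^{O(1)}$ (Sect. 4). Under the Exponential Time Hypothesis (ETH), the exponents of both $d$ and $1/\varepsilon$ are optimal up to a constant factor, already for cardinality constraints (Sect. 3).
- In time $(d/\varepsilon)^{O(d)}(kN)^{O(1)}$ we compute $k(d/\varepsilon)^{O(d)}$ solutions that contain a $(1-\varepsilon)$-approximation for HRP. Their number does not depend on $N$. We can select $k$ of them with ratio $1-1/e-\varepsilon$ within the same time bound, and with ratio $1-\varepsilon$ in time $2^{(d/\varepsilon)^{O(d)}}(kN)^{O(1)}$ (Sect. 6).
- These algorithms apply to every dynamic program built from unions and sums with solutions of polynomial size, subject to one knapsack constraint. They also apply to matroids without a knapsack constraint, if the factor $(d/\varepsilon)^{O(d)}$ in the running time is replaced by $2^{(d/\varepsilon)^{O(1)}}$ (Sect. 5).
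- In contrast, *minimizing* the volume admits no constant ratio in time $f(d)N^{O(1)}$ unless **FPT** = **W[1]** (Sect. 3).

A multiobjective dynamic program usually records how much of each objective a partial solution has collected. Ours records which *fraction* of the final value it is meant to supply. By Jensen's inequality, wrong fractions can only underestimate a solution, so the magnitudes of the objectives never have to be guessed. The fractions must sum to exactly one, since any defect is multiplied by the logarithm of a large number. We show that polylogarithmically many fractions suffice for this.

Anchoring the boxes at the origin matters. If the reference point is part of the input, placing it just below the target vector in the reduction of Bökler et al. (2022) makes it **NP**-hard to decide whether the optimum is positive, even for $d=2$ and $k=1$.

## 2 Preliminaries

Throughout, $d\ge2$ and $0<\varepsilon<1$. Unless $d$ is said to be fixed, hidden constants do not depend on $d$. Inequalities between vectors hold in each component, and $|z|:=\sum_j z_j$. A *value vector* is the vector of objective values of a feasible solution.

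**Observation 3** *For every fixed even $d$, there are cardinality-constrained instances of arbitrarily large length $N$ with the following property. Any set of value vectors that contains, for each value vector $y$, some $y'\ge y/2$ has $\Omega(N^{d/4})$ elements.*

*Proof* For $a=1,\dots,d/2$ and $i=1,\dots,L$, create an item with profits $4^i$ and $4^{L-i}$ in objectives $2a-1$ and $2a$, and zero elsewhere. Let $\kappa=d/2$. Each of the $L^{d/2}$ positive value vectors is approximated only by itself, and $N=O(L^2)$. □

These positive vectors all have the same volume, so discarding vectors of small volume does not help.

We state our algorithms for a general model of dynamic programming.

**Definition 4** A *program* is an acyclic circuit with one output gate and three kinds of gates. An *input gate* carries a profit vector in $\mathbb N^d$ and a weight in $\mathbb N$. A *union gate* has at least one predecessor, and a *sum gate* has exactly two.

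A *derivation* of an input gate is a single leaf. A derivation of a union gate is a derivation of one of its predecessors. A derivation of a sum gate is a binary tree whose two subtrees are derivations of its two predecessors. The *depth* of the program is the largest number of sum gates on a path. ◁

A *program instance* consists of a program, a capacity $\kappa$, and an upper bound $n$ on the number of leaves in a derivation of the output gate. A solution is the multiset of leaves of such a derivation. Its profits and weights are added, and it is feasible if its weight is at most $\kappa$. We assume that a feasible solution exists; a lightest one is found in one pass over the gates. We let $N$ be the encoding length plus $n$.

A knapsack instance is obtained by summing, over all items, the union of the item and a zero input. Paths in an acyclic digraph are obtained from the usual recursion over incoming arcs.

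A *matroid instance* consists of $C\in\mathbb N^{d\times n}$, of encoding length $N$, and an independence oracle for a matroid on the columns. The feasible solutions are the independent sets. This covers spanning trees, since extending a solution never decreases a profit.

BoxKP and HRP are defined in the same way for both kinds of instances. All entries of value vectors are at most $4^N$.

The next lemma is the depth reduction of Valiant et al. (1983). We include the short proof for our setting.

**Lemma 5** *A program instance can be transformed in time $N^{O(1)}$ into a program of depth $O(\log N)$ that has the same solutions, up to leaves of zero profit and weight.*

*Proof* A *$(g,g')$-context* is a derivation of gate $g$ in which one occurrence of gate $g'$ is left unexpanded. The size of a derivation or context is its number of input leaves, not counting the unexpanded occurrence. We construct gates $F_i(g)$ that produce only leaf multisets of derivations of $g$, including all those of size at most $2^i$. Gates $G_i(g,g')$ do the same for contexts.

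Let $F_0(g)$ be the union of the inputs that form a one-leaf derivation of $g$. Let $G_{-1}(g,g')$ be a zero input if a context of size 0 exists. Both are determined by reachability through union gates. Gates that produce nothing are omitted, together with the sums that use them. Let $u$ range over the sum gates and $(u_1,u_2)$ over both orders of the predecessors of $u$, and set

$$\begin{aligned}
F_{i+1}(g)&:=F_i(g)\cup\bigcup\big(G_i(g,u)+F_i(u_1)+F_i(u_2)\big)&&(i\ge0),\\
G_{i+1}(g,g')&:=G_i(g,g')\cup\bigcup\big(G_i(g,u)+F_{i+1}(u_1)+G_i(u_2,g')\big)&&(i\ge-1).
\end{aligned}$$

Each term assembles a valid derivation or context. Conversely, in a derivation of size in $(2^i,2^{i+1}]$, choose $u$ as a deepest node with more than $2^i$ leaves. In a context of size $s\in[1,2^{i+1}]$, walk from the root to the unexpanded gate, and choose $u$ as the first node at which the subtrees branching off so far have more than $s/2$ leaves. In both cases the three parts have the required sizes.

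Each round adds at most four to the depth, and $\lceil\log_2 n\rceil$ rounds suffice. □

All our algorithms rest on the following subproblem.

**Definition 6** A *utility* of range $\Lambda\in\mathbb N$ is a function $\Phi(y)=\sum_{j=1}^d\varphi_j(y_j)$, where each $\varphi_j:[0,\infty)\to[0,\Lambda]\cup\{-\infty\}$ is non-decreasing and concave. Let $1/\delta$ be a positive integer. A *$\delta$-maximizer* is a feasible solution whose value vector $y$ satisfies

$$\Phi(y)\ \ge\ \Phi\big(y^*/(1+\delta)\big)-\tfrac12$$

for every value vector $y^*$ with positive entries. ◁

We assume that, for rational $v$, we can test whether $\varphi_j(v)=-\infty$ and otherwise evaluate it to a prescribed additive accuracy. We count this as one step. The utilities we use for BoxKP and HRP are truncated logarithms, for which each required evaluation takes time polynomial in $N$, $d$ and $1/\delta$.

## 3 Hardness

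By the sparsification lemma (Impagliazzo et al. 2001), ETH yields a constant $\tau>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\tau m})$.

Like Bökler et al. (2022), we test an equality by multiplying two numbers with a fixed sum. Storing $\Theta(\log d)$ bits per objective parallels the lower bound of Knop et al. (2020) for integer programming. We use an error-correcting code to create the gap.

**Theorem 7** *Assume ETH. There is a constant $c_0>0$ such that cardinality-constrained* BoxKP *has*

1. *no approximation with ratio $2^{-\sqrt d}$ in time $d^{c_0d}N^{O(1)}$, even if all profits are at most $d$;*
2. *no scheme with ratio $1-\varepsilon$ in time $f(d)\,\varepsilon^{-c_0d}N^{O(1)}$, for any function $f$.*

*Proof* Take a 3-SAT formula with $m$ clauses, a constant $\kappa\ge2$ and an integer $\beta\ge4$, and let $q:=2^\beta$. Split the clauses into $\kappa$ groups of size at most $\lceil m/\kappa\rceil$. The items of a group are the assignments to its variables that satisfy its clauses.

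For groups $a<b$, let $V_{ab}$ be the set of variables that occur in $a$ and $b$ but in no group between them. Then $\sum|V_{ab}|\le3m$. A choice of one item per group is consistent if and only if the items of $a$ and $b$ agree on $V_{ab}$ for all $a<b$.

Let $r=r_{ab}:=4\lceil(|V_{ab}|+m/\kappa^2)/\beta\rceil$. We encode the assignments to $V_{ab}$ by words in $\{0,\dots,q-1\}^{r}$ that pairwise differ in at least $r/2$ positions. Such words can be chosen greedily: each excludes at most $2^rq^{r/2}\le q^{3r/4}$ words, and we need only $2^{|V_{ab}|}\le q^{r/4}$ of them.

There are two kinds of objectives, and all unspecified profits are zero.

- Each group has one objective, in which its own items have profit 1.
- Each pair $a<b$ has two objectives for each of its $r_{ab}$ positions. An item of $a$ whose codeword has the symbol $e$ there gets profits $(e,q-e)$. An item of $b$ with symbol $e'$ gets $(q-e',e')$.

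Thus $d=\kappa+2\sum r_{ab}\le28m/\beta+4\kappa^2$. The capacity is $\kappa$.

A solution of positive volume takes exactly one item per group. Each position then contributes the factor $q^2-(e-e')^2$. If the formula is satisfiable, the optimum is $V:=q^{2\sum r_{ab}}$. Otherwise, every such solution has two items that disagree on some $V_{ab}$, and the optimum is at most

$$V\,(1-q^{-2})^{\max\{2,\ 2m/(\kappa^2\beta)\}}.\tag{1}$$

For part 1, let $\beta:=\lceil(\log_2m)/8\rceil$, so that $q^2\le4m^{1/4}$. For large $m$ we have $q\le d\le225m/\log_2m\le m$. Hence (1) is at most $V\exp(-m^{3/4}/(2\kappa^2\beta))<2^{-\sqrt d}V$. The assumed algorithm therefore decides the formula, and $d^{c_0d}\le2^{225c_0m}$.

For part 2, let $\beta:=\lceil m/\kappa^2\rceil$ and $\varepsilon:=q^{-2}$. Then (1) is less than $(1-\varepsilon)V$. Since $d\le32\kappa^2$, we have $f(d)\varepsilon^{-c_0d}=O(2^{64c_0m})$.

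In both cases the construction time and $N$ are at most $2^{O(m/\kappa)}m^{O(1)}$. Choose $\kappa$ so large that the construction time and the factor $N^{O(1)}$ of the assumed algorithm are $O(2^{c_0m})$. We then solve 3-SAT in time $O(2^{226c_0m})$, a contradiction for $c_0:=\tau/226$. □

For fixed $d$, *minimizing* the volume over all sets of $\kappa$ items takes polynomial time, because the geometric mean is concave (Onn 2003). When $d$ is a parameter, minimization becomes the harder direction to approximate.

**Theorem 8** *Unless* **FPT** = **W[1]**, *the problem $\min\{\operatorname{vol}(Cx):\mathbf 1^{\mathsf T}x\ge\kappa,\ x\in\{0,1\}^n\}$ with positive $C$ cannot be approximated within any constant $R$ in time $f(d)N^{O(1)}$, for any computable $f$.*

*Proof* We reduce from the **W[1]**-hard Multicolored Clique problem (see Cygan et al. 2015) with $d$ color classes, each numbered $1,\dots,L$. Let $A_{ij}(u,v)\in\{0,1\}$ indicate an edge between vertex $u$ of class $i$ and vertex $v$ of class $j$. Set $A_{ij}(u,v):=0$ if $uv=0$.

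We form a multiset of $n$ points in $\{0,\dots,L\}^d$, writing $e_i$ for the unit vectors. For all $i$ and $u\ge1$, take $d^2(2u-1)$ copies of $ue_i$. For all $i<j$ and $u,v\ge1$, take

$$2d^2+A_{ij}(u,v)-A_{ij}(u-1,v)-A_{ij}(u,v-1)+A_{ij}(u-1,v-1)$$

copies of $ue_i+ve_j$. By telescoping, the number of points that are at most $\theta\in\{0,\dots,L\}^d$ is $d^2|\theta|^2+\sum_{i<j}A_{ij}(\theta_i,\theta_j)$.

For $T\in\{1,\dots,dL\}$, let $\kappa:=d^2T^2+\binom d2$. Some $\theta$ with $|\theta|\le T$ lies above $\kappa$ points if and only if there is a multicolored clique whose vertex numbers sum to $T$.

Turn each point $z$ into an item with profits $(B^{z_1},\dots,B^{z_d})$, where $B:=\lceil R\rceil n^d+1$. If $\theta$ is the component-wise maximum of a non-empty set of points, the corresponding items have volume between $B^{|\theta|}$ and $n^dB^{|\theta|}$. So the optimum is at most $n^dB^T$ if such a clique exists, and greater than $Rn^dB^T$ otherwise. Trying all $T$ decides the instance. □

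## 4 An approximation scheme via shares

Let $\Phi$ be a utility. For a profit vector $c$ and a *share vector* $p\in[0,1]^d$, define the *score*

$$\sigma_\Phi(c,p):=\sum_{j:\,p_j>0}p_j\,\varphi_j(c_j/p_j).$$

If the item supplies the fraction $p_j$ of objective $j$, then $c_j/p_j$ is the final value of that objective. The score is the perspective function from convex analysis. Its logarithmic case also appears in convex programs for Nash social welfare (Cole et al. 2017).

**Lemma 9** *Let $c^1,\dots,c^r$ be profit vectors with sum $y$, and let $p^1,\dots,p^r$ be share vectors with sum $\mathbf 1$.*

1. *We have $\sum_i\sigma_\Phi(c^i,p^i)\le\Phi(y)$.*
2. *If $y'\ge0$ satisfies $p^i_jy'_j\le c^i_j$ for all $i,j$, then $\sum_i\sigma_\Phi(c^i,p^i)\ge\Phi(y')$.*

*Proof* Fix $j$ and consider the indices $i$ with $p^i_j>0$. The mean of the numbers $c^i_j/p^i_j$ with weights $p^i_j$ is at most $y_j$. Jensen's inequality and monotonicity give part 1. In part 2, each of these numbers is at least $y'_j$. □

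Now let the program have depth at most $h\ge1$, and let $M=2^\mu$ be the smallest power of two with $M\ge4h/\delta$. We restrict shares to the floating-point numbers

$$T:=\{0\}\cup\big(\{m2^{-e}: m,e\in\mathbb N,\ M\le m<2M,\ \mu\le e\le(h+1)\mu\}\cap[0,1]\big).$$

Note that $|T|\le1+M(h\mu+1)=(2h/\delta)^{O(1)}$. A *labeling* of a derivation assigns a vector in $T^d$ to each node such that the label of every inner node is exactly the sum of the labels of its children.

**Lemma 10** *Every derivation whose total profit vector $y$ is positive has a labeling with root label $\mathbf 1$ in which each leaf, with profit $c$ and label $p$, satisfies $p_jy_j\le(1+\delta)c_j$ for all $j$.*

*Proof* We treat each objective $j$ separately. Let $c(v)$ be the total profit in objective $j$ of the leaves below node $v$. We assign numbers $t(v)\in T$ from the root downwards. At distance $i$ from the root we maintain

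$$t(v)\,y_j\le(1+2/M)^i\,c(v),\tag{2}$$

and that a non-zero $t(v)$ has exponent $e\le(i+1)\mu$.

The root gets $1=M2^{-\mu}$. If $t(v)=0$, both children get 0. Otherwise, write $t(v)=m2^{-e}$ with $M\le m<2M$. By (2) we have $c(v)>0$. Let $v',v''$ be the children, with $c(v')\le c(v'')$, and set

$$m':=\lfloor m\,c(v')/c(v)\rfloor,\qquad t(v'):=m'2^{-e},\qquad t(v''):=(m-m')2^{-e}.$$

Then (2) holds for $v'$. Since $m\,c(v'')/c(v)\ge M/2$, we also have

$$m-m'\le m\,\frac{c(v'')}{c(v)}+1\le\Big(1+\frac2M\Big)\,m\,\frac{c(v'')}{c(v)},$$

so (2) holds for $v''$.

A positive integer below $2M$ is brought into $[M,2M)$ by at most $\mu$ doublings. Hence the new numbers lie in $T$ and satisfy the bound on the exponent. Finally, $(1+2/M)^h\le\exp(\delta/2)\le1+\delta$. □

**Algorithm 1** Apply Lemma 5, so that $h=O(\log N)$. For each input gate with profit $c$ and each $p\in T^d$, forbid the label $p$ if $\sigma_\Phi(c,p)=-\infty$. Otherwise, compute a non-negative *integer score* between $2^{h+2}\sigma_\Phi(c,p)-2$ and $2^{h+2}\sigma_\Phi(c,p)$.

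For each gate $g$, each $t\in T^d$ and each integer $0\le s\le2^{h+2}d\Lambda$, compute the minimum weight $A[g,t,s]$ of a labeled derivation of $g$ that has root label $t$, no forbidden leaf label, and total integer score $s$. The entry is $\infty$ if there is none. Input gates are immediate. A union gate takes the minimum over its predecessors. For a sum gate with predecessors $g',g''$,

$$A[g,t,s]=\min\{A[g',t',s']+A[g'',t'',s'']:\ t'+t''=t,\ s'+s''=s\}.$$

At the output gate $g$, find the largest $s$ with $A[g,\mathbf 1,s]\le\kappa$ and return a corresponding solution. If there is no such $s$, return any feasible solution. ◁

**Theorem 11** *For a program instance and a utility of range $\Lambda$, Algorithm 1 computes a $\delta$-maximizer in time $(d/\delta)^{O(d)}(N+\Lambda)^{O(1)}$.*

*Proof* The leaf labels of a labeled derivation sum to at most $\mathbf 1$. Its total score is therefore at most $d\Lambda$, and the range of $s$ suffices. Weights are never rounded, so the output is feasible.

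Let $y^*$ be a positive value vector with $\Phi(y^*/(1+\delta))>-\infty$. By Lemma 10 and Lemma 9(2), a feasible derivation with this value has a labeling of total score at least $\Phi(y^*/(1+\delta))$. It has at most $2^h$ leaves, so passing to integer scores loses at most $2^h\cdot2/2^{h+2}=1/2$ in the original scale. The labeled derivation chosen by the algorithm thus has total score at least $\Phi(y^*/(1+\delta))-1/2$. By Lemma 9(1), its utility is at least as large.

The running time is $|T|^{2d}\,(2^h(N+\Lambda)/\delta)^{O(1)}$. Since $h^d\le d!\,\exp(h)\le d^dN^{O(1)}$, we have $|T|^{2d}=(d/\delta)^{O(d)}N^{O(1)}$. □

**Corollary 12** *For program instances, and in particular for knapsack instances,* BoxKP *can be approximated within $1-\varepsilon$ in time $(d/\varepsilon)^{O(d)}N^{O(1)}$.*

*Proof* Let $\delta:=1/\lceil2d/\varepsilon\rceil$, $\rho:=1+\delta$ and $\Lambda:=2N/\delta+1$. Set $\varphi_j(v):=\min\{\Lambda,1+\log_\rho v\}$ for $v\ge1/\rho$, and $\varphi_j(v):=-\infty$ otherwise. As $\rho^{2N/\delta}\ge4^N$, the truncation does not affect value vectors.

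If the optimum is zero, every feasible solution is optimal. Otherwise, let $y^*$ be optimal and let $y$ be the value of a $\delta$-maximizer. Then $d+\log_\rho\operatorname{vol}(y)\ge\log_\rho\operatorname{vol}(y^*)-1/2$, and $\rho^{-2d}\ge1-\varepsilon$. □

## 5 Matroids

For matroids we guess the large shares and leave the small ones to a linear program. The items that carry large shares are taken from short greedy lists, an idea used by Doron-Arad et al. (2023) for budgeted matroid problems.

We need two known facts. First, a point on a face of dimension at most $d$ of a matroid polytope has at most $2d$ fractional entries (Grandoni et al. 2014). Second, given an independence oracle, an optimal vertex of a matroid polytope intersected with explicit linear constraints can be found in polynomial time (Grötschel et al. 1988).

Set

$$\alpha:=\delta/8,\quad\lambda:=\alpha^2/(4d),\quad m:=2d/\lambda,\quad R:=m/\alpha,\quad q:=m+2dR.$$

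The last three numbers are integers. Let $P$ consist of 0 and all numbers $\lambda(1-\alpha)^i\ge\alpha/(2n)$ with $i=0,1,\dots$. Let $\Psi$ be the utility with terms $\psi_j(v):=\varphi_j(v/(1+\alpha))$. In this section all scores refer to $\Psi$. The algorithm uses estimates that are below the true scores by at most $1/(4n)$.

**Algorithm 2** For each $p\in\{0,1/R,\dots,1\}^d$, scan the items by non-increasing estimated score with share vector $p$. Greedily build an independent set $G_p$, stopping at $q+1$ items.

Enumerate all sequences $p^1,\dots,p^r$ of such vectors with $0\le r\le m$ for which every entry of $t:=\mathbf 1-\sum_ap^a$ lies in $\{0\}\cup[\alpha,1]$. For each, enumerate all independent sets $E$ of distinct items $e_a\in G_{p^a}$, $a=1,\dots,r$.

For each choice, contract $E$. Replace every remaining item by parallel copies, one for each label in $P^d$ with finite score. Over the polytope of this matroid, maximize the total estimated score subject to the $d$ equations stating that the total label is $t$. If this is feasible, take an optimal vertex. It lies on a face of dimension at most $d$, so it has at most $2d$ fractional entries. Every independent rounding of these entries gives, together with $E$, a candidate solution.

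Evaluate $\Phi$ with accuracy $1/8$ on all candidates and on the empty set, and return the best. ◁

**Theorem 13** *For a matroid instance and a utility of range $\Lambda$, Algorithm 2 computes a $\delta$-maximizer in time $2^{(d/\delta)^{O(1)}}(N+\Lambda)^{O(1)}$.*

*Proof* There are at most $(m+1)\big((R+1)^d(q+1)\big)^m$ choices. As $|P|=O(\alpha^{-1}\log(2n))$, each linear program has $(d/\delta)^{O(d)}n^{O(1)}$ variables. This gives the running time.

Let $S$ be an independent set with positive value vector $y^*$ and $\Phi(y^*/(1+\delta))>-\infty$. Let $\gamma:=1+6\alpha\le2$, so that $\gamma(1+\alpha)\le1+\delta$. For $i\in S$ with profit $c^i$, define $s^i_j:=\gamma c^i_j/y^*_j$. These numbers sum to $\gamma$ in every objective. For each share vector $p\le s^i$,

$$\sigma_\Psi(c^i,p)\ge\sum_jp_j\,\psi_j(y^*_j/\gamma).\tag{3}$$

Call $i$ *heavy* if $|s^i|>\lambda$, and *light* otherwise. At most $m$ items are heavy.

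*Step 1: labels of heavy items.* Round their vectors $s^i$ down to multiples of $1/R$. This loses at most $\alpha$ per objective. Let $a_j$ be the resulting total in objective $j$. Put $t_j:=0$ if $a_j\ge1$, and $t_j:=\max\{\alpha,1-a_j\}$ otherwise. Decrease the labels in steps of $1/R$ until their total is $\mathbf 1-t$.

*Step 2: moving these labels to the greedy lists.* We process the labels one at a time, keeping $S$ independent. Suppose label $p$ is held by item $e$. Let $Y$ consist of the other label holders and the remaining light items with $|s^i|>\alpha/m$. Then $Y$ has at most $q$ elements and does not span $e$.

Consider the items of $G_p$ that come no later than $e$ in the scanning order. Either there are $q+1$ of them or they span $e$. In both cases one of them, say $e'$, is not spanned by $Y$. Its estimated score is at least that of $e$. Remove $e$ from $S$ and pass the label to $e'$.

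If $e'$ is one of the remaining light items, it ceases to count as light. Otherwise, add $e'$ to $S$. If this creates a circuit, the circuit contains a light item outside $Y$, which we remove. Either way we lose at most one light item, and it has $|s^i|\le\alpha/m$. Over all labels, the loss is at most $\alpha$ per objective. The final holders form a set $E$ that the algorithm tries.

*Step 3: the linear program.* Round the vectors $s^i$ of the remaining light items down to $P^d$. This loses at most $\alpha\gamma+\alpha\le3\alpha$ per objective. Their total $\ell_j$ in objective $j$ thus satisfies $a_j+\ell_j\ge\gamma-5\alpha=1+\alpha$, which implies $\ell_j\ge t_j$.

Keep the $j$-th entry of each of these labels with probability $t_j/\ell_j$ (with probability 0 if $t_j=0$), and set it to zero otherwise. The expected incidence vector of the resulting copies is feasible for the linear program. By (3), the score of $E$ plus the score of the computed vertex is a number

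$$\Sigma\ \ge\ \Psi(y^*/\gamma)-\tfrac14\ \ge\ \Phi\big(y^*/(1+\delta)\big)-\tfrac14 .$$

*Step 4: rounding.* Write the vertex as the expectation of a random independent set $I\cup F$. Here $I$ is the fixed set of copies with entry 1, and $F$ consists of copies with fractional entries. Let $p_j(\cdot)$ denote the total label of a set of copies in objective $j$.

Suppose $t_j>0$, so that $t_j\ge\alpha$. We have $p_j(F)\le2d\lambda=\alpha^2/2$ and $p_j(I)\ge t_j-\alpha^2/2$. Hence

$$\xi_j:=\frac{t_j-p_j(F)}{p_j(I)}\in[0,1+\alpha]\qquad\text{and}\qquad\mathbb E[\xi_j]=1 .$$

If $t_j=0$, set $\xi_j:=1$.

Let $y$ be the value vector of $E\cup I\cup F$. For each of its members with profit $c$ and label $p$, where $p_j>0$, consider the number $c_j/p_j$. Give it weight $\xi_jp_j$ if the member is in $I$, and weight $p_j$ otherwise. The weights sum to 1, and the weighted mean is at most $(1+\alpha)y_j$. By Jensen's inequality, $\varphi_j(y_j)=\psi_j((1+\alpha)y_j)$ is at least the weighted mean of the values $\psi_j(c_j/p_j)$.

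Summing over $j$ and taking expectations gives $\mathbb E[\Phi(y)]\ge\Sigma$. Some candidate therefore has utility at least $\Sigma$, and the final comparison loses at most $1/4$. □

## 6 Representations

We now reduce HRP to computing $\delta$-maximizers. Set

$$\eta:=1/\lceil6/\varepsilon\rceil,\quad\delta:=\eta/d,\quad\rho:=1+\delta,\quad\Lambda:=2N/\delta,\quad s:=\delta^{-2},\quad K:=ks^d/\eta .$$

A point $z$ of the grid $\{0,\dots,\Lambda\}^d$ stands for the vector $\rho^z:=(\rho^{z_1},\dots,\rho^{z_d})$, whose box has volume $\rho^{|z|}$. For a set $A$ of grid points, let $U(A):=\bigcup_{z\in A}[0,\rho^z]$, and let $\operatorname{hv}(A)$ be its volume.

Let $D$ be the set of grid points $z$ with $\rho^z\le y$ for some value vector $y$. A *witness* for a grid point $z$ is a feasible solution with value at least $\rho^{-2}\rho^z$. We will show that it suffices to list $K$ witnessed points of large volume, however much their boxes overlap.

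**Lemma 14** *Let $B=\prod_j\{l_j,\dots,u_j\}$ be a subgrid. With one $\delta$-maximizer, we can either conclude that $B\cap D=\emptyset$, or find a point $z\in B$ and a witness for it such that $|z|\ge|z^*|$ for all $z^*\in B\cap D$.*

*Proof* Let $\varphi_j(v):=\min\{u_j,1+\log_\rho v\}$ for $v\ge\rho^{l_j-1}$, and $\varphi_j(v):=-\infty$ otherwise. This defines a utility of range $\Lambda$. Let $y$ be the value of a $\delta$-maximizer.

If $z^*\in B\cap D$, there is a value vector $y^*\ge\rho^{z^*}$, and $\Phi(y)\ge\Phi(y^*/\rho)-1/2\ge|z^*|-1/2$. So $\Phi(y)=-\infty$ implies $B\cap D=\emptyset$.

Otherwise, let $z_j:=\lceil\varphi_j(y_j)\rceil$, which we compute exactly by comparing $y_j$ with powers of $\rho$. Then $z\in B$ and $z_j\le2+\log_\rho y_j$. By integrality, $|z|\ge|z^*|$. □

We use this lemma within the ranking procedure of Lawler (1972).

**Algorithm 3** Keep a pool of disjoint subgrids, starting with the whole grid. Apply Lemma 14 to every subgrid as it enters the pool, and discard it if it is found to miss $D$.

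In each round, remove from the pool a subgrid $B$ whose point $z$ has the largest $|z|$. Append $z$ and its witness to a list $Z$. Partition $B\setminus\{z\}$ into at most $2d$ subgrids, according to the first coordinate in which a point differs from $z$ and the sign of the difference. Add these subgrids to the pool.

Stop after $K$ rounds or when the pool is empty. ◁

**Lemma 15** *The points of $Z$ are distinct. If there is a point $z^*\in D\setminus Z$, then $Z$ has $K$ points and $|z|\ge|z^*|$ for all $z\in Z$.*

*Proof* A listed point lies in no later subgrid. The point $z^*$ lies in some subgrid of the pool at all times, so the pool never becomes empty. By Lemma 14, the point of that subgrid has coordinate sum at least $|z^*|$ in every round. □

The *cap* of $z$ is the set $\prod_j(\rho^{z_j-s},\rho^{z_j}]$. Two points that differ by at least $s$ in some coordinate have disjoint caps. Let $\operatorname{cov}(A)$ be the volume of the union of the caps of $A$.

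**Lemma 16** *Every set $A$ of grid points satisfies $(1-\eta)\operatorname{hv}(A)\le\operatorname{cov}(A)\le\operatorname{hv}(A)$.*

*Proof* All caps lie in $U(A)$. A point of $U(A)$ outside all caps lies, for some $j$, in the image of $U(A)$ under scaling coordinate $j$ by $\rho^{-s}$. Since $\rho^s\ge s\delta=1/\delta$, these $d$ images have total volume at most $d\delta\operatorname{hv}(A)=\eta\operatorname{hv}(A)$. □

**Lemma 17** *For every $k'\le k$, there is a set $A\subseteq Z$ of at most $k'$ points with $\operatorname{hv}(A)\ge(1-\eta)\rho^{-d}\,\mathrm{OPT}_{k'}$.*

*Proof* Take an optimal representation, drop its vectors of volume zero, and round the others down to powers of $\rho$. This gives a set $A^*\subseteq D$ of at most $k'$ points with $\operatorname{hv}(A^*)\ge\rho^{-d}\mathrm{OPT}_{k'}$.

Let $A_0:=A^*\cap Z$, and let $r$ be the number of points in $A^*\setminus Z$. We may assume $r>0$. Let $V$ be the smallest box volume of a point in $Z$. By Lemma 15, $Z$ has $K$ points and

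$$\operatorname{hv}(A^*)\le\operatorname{hv}(A_0)+rV .$$

Some $K/s^d=k/\eta$ points of $Z$ are congruent to each other modulo $s$ in every coordinate. Their caps are pairwise disjoint, and by Lemma 16 each has volume at least $(1-\eta)V$. Choose the $r$ points among them whose caps meet $U(A_0)$ in the least volume. These intersections have total volume at most $(r\eta/k)\operatorname{hv}(A_0)\le\eta\operatorname{hv}(A_0)$. Adding the chosen points to $A_0$ gives a set $A$ with

$$\operatorname{hv}(A)\ \ge\ (1-\eta)\operatorname{hv}(A_0)+(1-\eta)rV\ \ge\ (1-\eta)\operatorname{hv}(A^*).\qquad\square$$

For the two final results, let $\Gamma:=(d/\varepsilon)^{O(d)}$ for program instances, which include knapsack instances, and $\Gamma:=2^{(d/\varepsilon)^{O(1)}}$ for matroid instances.

**Theorem 18** *For a program or matroid instance, Algorithm 3 computes at most $k(d/\varepsilon)^{O(d)}$ feasible solutions in time $\Gamma\cdot(kN)^{O(1)}$. For every $k'\le k$, some set of at most $k'$ of them has hypervolume at least $(1-\varepsilon)\mathrm{OPT}_{k'}$.*

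*Proof* The algorithm computes at most $1+2dK$ $\delta$-maximizers, so Theorems 11 and 13 give the running time. The witnesses of any set $A\subseteq Z$ have hypervolume at least $\rho^{-2d}\operatorname{hv}(A)$. By Lemma 17, the ratio is at least $(1-\eta)\rho^{-3d}\ge1-4\eta\ge1-\varepsilon$. □

It remains to select from the list. For part 2 below we use the shifting technique of Bringmann et al. (2017). We give the argument to make the dependence on $d$ explicit.

**Theorem 19** *For program and matroid instances,* HRP *can be approximated*

1. *within $1-1/e-\varepsilon$ in time $\Gamma\cdot(kN)^{O(1)}$;*
2. *within $1-\varepsilon$ in time $2^{(d/\varepsilon)^{O(d)}}(kN)^{O(1)}$.*

*Proof* Run Algorithm 3. Suppose we maximize $\operatorname{cov}(A)$ over the sets $A\subseteq Z$ of at most $k$ points within a ratio $\theta$. By Lemmas 16 and 17, the witnesses of $A$ have hypervolume at least

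$$\theta(1-\eta)^2\rho^{-3d}\,\mathrm{OPT}_k\ \ge\ \theta(1-5\eta)\,\mathrm{OPT}_k .$$

Each cap is a union of $s^d$ cells of the form $\prod_j(\rho^{u_j-1},\rho^{u_j}]$ with $u\in\mathbb Z^d$. Hence $\operatorname{cov}$ is an explicit weighted coverage function on at most $Ks^d$ cells. The greedy algorithm achieves $\theta=1-1/e$ (Nemhauser et al. 1978), which proves part 1.

For part 2, try every offset $o\in\{0,\dots,1/\delta-1\}$. Delete each point $z$ with $\lfloor z_j/s\rfloor\equiv o\pmod{1/\delta}$ for some $j$. For a uniformly random offset, a given point is deleted with probability at most $d\delta=\eta$. A cell covered by an optimal set thus stays covered with probability at least $1-\eta$. So some offset preserves a $(1-\eta)$-fraction of the optimum.

The deleted strips have width $s$ and cut the grid into blocks of at most $(s/\delta)^d=\delta^{-3d}$ points. Caps from different blocks are disjoint, so $\operatorname{cov}$ is additive over the blocks. At most $K$ blocks meet $Z$. In each of them, we enumerate all subsets to find the best one of every cardinality. A standard dynamic program then distributes the $k$ points optimally among the blocks in $O(Kk^2)$ operations.

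This achieves $\theta=1-\eta$ within the stated time, and $(1-\eta)(1-5\eta)\ge1-\varepsilon$. □

## 7 Conclusion

For non-negative objectives that are maximized, and with the origin as reference point, a nearly optimal hypervolume representation can be computed without approximating the entire Pareto-front. For knapsack problems, the dynamic programs of Definition 4 and matroids, the number of objectives no longer appears in the exponent of the input length. For BoxKP, the remaining factor $(d/\varepsilon)^{O(d)}$ is optimal under ETH up to the constant in the exponent.

We have not shown that the doubly exponential factor in Theorem 19(2) is necessary. It arises only in the final selection from an explicit list, so any faster scheme for that selection problem carries over to HRP by Theorem 18. We also leave open whether Theorem 13 extends to matchings and matroid intersection. By Sect. 6, computing $\delta$-maximizers for these problems would suffice.
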